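\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\NCC}{\mathrm{NCC}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}

\title{The Value of Knowing All Identifiers\\ in Node-Capacitated Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Node-Capacitated Clique}, each of $n$ nodes exchanges $O(\log n)$ messages of $O(\log n)$ bits per round, and all identifiers are common knowledge.
Augustine et al., who introduced the model, observed that their algorithms only need each node to know its neighbors and $\Theta(\log n)$ random nodes.
They asked whether full knowledge is ever required.
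We show that it is, for problems whose specification does not refer to identifiers.

Suppose that the identifiers form an unknown subset of a polynomial range of size $n+g$.
Every algorithm can be adapted to this setting with $O(\min\{g,n\}+\log n)$ additional rounds, and we prove that this is optimal up to polylogarithmic factors.
Coloring the edges with $n$ colors, so that both endpoints know each color, needs no communication if $g=0$, but needs $\Omega(\min\{g,n\}/\log^2 n)$ rounds in general.
An exponential gap remains when the output is a single bit.
We construct a property of edge-weighted graphs that can be decided in $O(\log n)$ rounds if $g=0$, and that needs $\Omega(\min\{g,\sqrt n\}/\log^2 n)$ rounds in general.

The first bound comes from a trade-off that also applies to the original model.
For maximum degree $\Delta$ and $2\Delta-1\le q\le (n+g)/2$, a $q$-edge coloring known to both endpoints takes $1+\Delta^2/q$ rounds, up to factors polylogarithmic in $n$.
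All lower bounds hold for randomized algorithms with shared randomness and success probability $2/3$.
\end{abstract}

\section{Introduction}

A node of an overlay network can contact any node whose address it knows, but only a few of them at a time.
The \emph{Node-Capacitated Clique} of Augustine et al.~\cite{AGG19} captures the second restriction and removes the first by giving every node the list of all identifiers.
This is a generous assumption, since receiving the list would take a node almost linear time.
Yet their algorithms for minimum spanning trees, BFS trees, maximal independent sets, maximal matchings and vertex colorings hardly use it.
They keep their runtimes if every node starts with its neighbors in the input graph and $\Theta(\log n)$ random nodes.
Their paper closes with the question of whether some algorithm really needs all identifiers.

There are good reasons to expect a negative answer.
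From a few random contacts, the nodes can quickly build a routing network and number themselves from $0$ to $n-1$.
Moreover, tools such as hashing and sketching work equally well on every identifier space of polynomial size.
What the nodes do not obtain in this way is the new numbers of their \emph{neighbors}.
The question is therefore whether a graph problem can force an algorithm to use this kind of information, although the problem never mentions it.

We show that this happens for edge coloring.
If the identifiers are $0,\dots,n-1$, then the edge $\{u,v\}$ can take the color $(u+v)\bmod n$, and no message is needed.
If the identifiers come from a range that is just twice as large, then every algorithm needs almost linear time.
Since an edge coloring is a long output, one may still hope that identifiers do not matter for problems with short outputs.
We rule this out as well, by constructing a decision problem with an exponential gap.

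\subsection{Model and Problem Statement}\label{sec:model}

Write $[k]=\{0,\dots,k-1\}$ and let $n\le U\le n^{O(1)}$.
In the model $\NCC(U)$, the nodes have distinct identifiers forming an arbitrary set $V\subseteq[U]$ of size $n$.
We identify a node with its identifier, and denote the number of unused identifiers by $g=U-n$.
The input is an undirected graph $G=(V,E)$, possibly with edge weights of $O(\log n)$ bits.
Initially, a node knows $n$, $U$, its own identifier, the identifiers of its neighbors, and the weights of its edges.
It also knows $\Theta(\log n)$ \emph{contacts}, drawn uniformly and independently from $V$.

In each synchronous round, a node may send and receive $O(\log n)$ messages of $O(\log n)$ bits.
If it is sent more than it can receive, the network chooses which ones to drop.
Local computation is free.
Thus $\NCC(n)$ is the Node-Capacitated Clique, and $U>n$ gives the variant from the closing question of~\cite{AGG19}.

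For $U>n$, our algorithms use private randomness and only address identifiers that the sender has learned.
Our lower bounds also allow shared randomness and messages to arbitrary elements of $[U]$, where a message to an unused identifier is lost.
They apply to every algorithm that, on each input, finishes within $T$ rounds with a correct output with probability at least $2/3$.
As $T$ may be zero, a lower bound on the runtime always means a lower bound on $T+1$.

In a \emph{graph problem}, the nodes output labels for themselves or for their incident edges, and a valid output stays valid when the nodes are renamed.
This excludes tasks such as listing $V$, for which a separation would be trivial.
In the \emph{$q$-Edge Coloring Problem}, the nodes know $q$ and an upper bound $\Delta<n$ on the maximum degree.
Every node outputs a color from $[q]$ for each incident edge, so that the two endpoints of an edge agree and adjacent edges have different colors.
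Requiring an output from both endpoints is the usual convention for distributed edge coloring, and~\cite{AGG19} uses it for orientations.

\subsection{Related Work}

Augustine et al.~\cite{ACC20} distinguish the models $\NCC_1$ and $\NCC_0$, with and without common knowledge of the identifiers.
They study the construction of overlays with prescribed degrees or connectivity, and prove polynomial lower bounds for degree realization in $\NCC_0$.
In these tasks, the output of a node consists of identifiers that it may first have to learn.
We are not aware of an earlier superpolylogarithmic separation for a graph problem in the above sense.

Robinson~\cite{Rob21} introduced the \emph{local information cost}, which measures how much the nodes must learn in order to produce their outputs.
He used it to show that a sparse $(2t-1)$-spanner needs $\Omega(n^{1/(2t)}/(t^2\log^4 n))$ rounds in the Node-Capacitated Clique.
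Our edge coloring bound is of the same information-theoretic kind.
Schneider and Werthmann~\cite{SW25} prove lower bounds nearly linear in the arboricity in order to separate the model from massively parallel computation.
It was suspected in~\cite{AGG19} that many problems need time linear in the arboricity.
For maximal matching on nearly regular graphs, however, Latypov, Lenzen and Uitto~\cite{LLU26} recently achieved $\widetilde O(\sqrt\Delta)$ rounds.

In the CONGEST model, Halld\'orsson and Nolin~\cite{HN21} compute a $(2\Delta-1)$-edge coloring in $\mathrm{poly}(\log\log n)$ rounds.
If the edges are divided between two parties, the problem needs $\Omega(n)$ bits of communication in total~\cite{CMNS24}.
For networks in which nodes know the identifiers of their neighbors, Pai et al.~\cite{PPPR21} prove that \emph{comparison-based} algorithms need $\Omega(n^2)$ messages for maximal independent set and $(\Delta+1)$-vertex coloring.
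They expect their construction to extend to edge coloring.
Our bounds place no restriction on the use of identifiers.

Several ideas in our proofs come from elsewhere.
Predicting one coordinate from a random restriction is standard in direct product testing~\cite{IKW12}.
Lemma~\ref{lem:common} is an inequality of the type studied by Makarychev et al.~\cite{MMRV02}, and we obtain its constant by comparing entropy and variance as in~\cite{DS96}.
Section~\ref{sec:decision} uses the discrepancy method~\cite{BNS92} and treats a few well-informed nodes as a source of help bits, in the spirit of~\cite{NRS99}.
Its key estimate, Lemma~\ref{lem:antisym}, is due to Christandl, Schuch and Winter~\cite{CSW12}, who used it to bound the entanglement of the antisymmetric quantum state.

\subsection{Our Contribution}

\begin{table}[t]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Problem & Identifier space & Runtime & Section\\
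\midrule
Learning $V$ & $U=n+g$ & $O(\min\{g,n\}+\log n)$ & \ref{sec:primitives}\\
\addlinespace
$n$-Edge Coloring & $U=n$ & $0$ & \ref{sec:upper}\\
 & $U=n+g$ & $\Omega(\min\{g,n\}/\log^2 n)$ & \ref{sec:lower}\\
\addlinespace
$q$-Edge Coloring, $q\ge2\Delta-1$ & any $U$ & $O(\Delta^2/q+\log n)$ & \ref{sec:upper}\\
 & $U\ge 2q$ & $\Omega(\Delta^2/(q\log^3 n))$ & \ref{sec:lower}\\
\addlinespace
Split Parity (weighted graphs) & $U=n$ & $O(\log n)$ & \ref{sec:split}\\
 & $U=n+g$ & $\Omega(\min\{g,\sqrt n\}/\log^2 n)$ & \ref{sec:splitanalysis}\\
\bottomrule
\end{tabular}
\caption{Summary of the bounds. In an edge coloring, both endpoints output each color.}
\label{tab:results}
\end{table}

We answer the question of~\cite{AGG19}, and determine the worst-case cost of not knowing the identifiers up to polylogarithmic factors for every $g$ (see Table~\ref{tab:results}).
The nodes can always begin by learning $V$.
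For $n$-edge coloring, no algorithm does substantially better.

This follows from a single inequality.
To compute a $q$-edge coloring with $q<U$, some node must receive
\[
 \Omega\!\left(\frac{\Delta^2}{\log(2q/\Delta)}\Bigl(\frac1q-\frac1U\Bigr)\right)-O(1)
\]
bits of information, even if they come from a party that knows the whole input.
For $2\Delta-1\le q\le U/2$, we give an algorithm that matches the resulting time bound up to polylogarithmic factors.
In particular, $(2\Delta-1)$-edge coloring takes $\Omega(\Delta/\log^2 n)$ rounds in the \emph{original} model for all $\Delta\le n/4$.
So one of the classical symmetry-breaking problems does need time nearly linear in the arboricity, up to arboricity $\Theta(n)$.

Our second separation concerns a decision problem on weighted graphs, which we call \emph{Split Parity}.
Unlike edge coloring, it is designed for this purpose.
The lower bound cannot rest on the information in the output, which is one bit.
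Nor can it rest on a cut around a single node, because the other nodes together know that node's entire input.
Instead, we let many pairs of nodes face hard three-party problems, while the nodes that could help them have too little capacity in total.
The bound is tight up to polylogarithmic factors for $g\le\sqrt n$.

\section{Preliminaries}

We begin with notation and with the primitives used by our algorithms.

\subsection{Basic Definitions and Notation}

The neighborhood of $u$ is $N(u)$, and $d(u)=|N(u)|$.
For a vector $x$ and a set $A$ of indices, $x_A$ is the restriction of $x$ to $A$.
If $x$ is binary, $|x|$ is its number of ones.
An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $n^{-c}$, where the constant $c$ can be chosen freely.
The logarithm $\log$, the entropy $H$ and the mutual information $I$ have base $2$.
We use three standard facts.

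\begin{lemma}\label{lem:facts}
The following hold for random variables with finite ranges.
\begin{enumerate}
\item[(a)] Guessing a most likely value of $X$ given $Y$ fails with probability at most $H(X\mid Y)$.
\item[(b)] (Donsker--Varadhan.) If $Y'$ is distributed as $Y$ and independent of $X$, then every real function $F$ satisfies $\E F(X,Y)\le I(X;Y)+\log\E 2^{F(X,Y')}$.
\item[(c)] (Shearer~\cite{CGFS86}.) If $Y$ has independent coordinates, and each coordinate occurs in exactly two of the subvectors $Y_1,\dots,Y_k$, then $\sum_i I(Z;Y_i)\le 2I(Z;Y)$ for every $Z$.
\end{enumerate}
\end{lemma}

In the lower bounds, an overloaded node keeps the messages of the smallest senders.
We generate the contacts by drawing a list of random ranks in $[n]$ for every element of $[U]$.
The contacts of a node are the nodes of $V$ with these ranks.
\emph{Fixing the randomness} means fixing these lists together with all private and shared random bits.
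The execution is then a function of the input.

The \emph{history} of a node records its contacts and the messages it sends and receives in each round, with their addresses.
For a decision problem, it also records the output bit.
For a $T$-round algorithm, all histories belong to a fixed set of fewer than $2^s$ strings, where
\begin{equation}\label{eq:history}
 \log^2 n\le s=O((T+1)\log^2 n).
\end{equation}

\subsection{Communication Primitives}\label{sec:primitives}

\paragraph{Aggregation.}
In an Aggregation Problem, there are groups of nodes, each with a name and a target node known to its members.
Every member holds an $O(\log n)$-bit number for the group, and the target has to learn their sum.
We need the following special case of the Aggregation Algorithm of~\cite{AGG19}.

\begin{theorem}[\cite{AGG19}]\label{thm:aggregation}
In $\NCC(n)$, suppose that every node is a member of at most one group and the target of $O(\log n)$ groups, and that this bound is known.
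Then the Aggregation Problem can be solved in time $O(\log n)$, w.h.p.
\end{theorem}

\paragraph{Learning the Identifiers.}
The next two statements use standard methods and are proved in Appendix~\ref{app:primitives}.

\begin{lemma}\label{lem:tree}
In $\NCC(U)$, the nodes can build a rooted overlay tree on $V$ of degree and depth $O(\log n)$ in time $O(\log n)$, w.h.p.
\end{lemma}

Using the tree, the nodes can compute a global sum or agree on $O(\log^2 n)$ random bits in time $O(\log n)$.
These bits suffice for a $\Theta(\log n)$-wise independent hash function whose domain and range have polynomial size, where the size of the range is a power of two.

\begin{theorem}\label{thm:learn}
In $\NCC(n+g)$, all nodes can learn $V$ in time $O(\min\{g,n\}+\log n)$, w.h.p.
Hence every $\NCC(n)$ algorithm for a graph problem can be run in $\NCC(n+g)$ with this additive overhead.
\end{theorem}

\section{Edge Coloring}\label{sec:upper}

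If $q\ge U$, then assigning the color $(u+v)\bmod U$ to each edge $\{u,v\}$ solves the problem without communication.
In this section we describe an algorithm for $2\Delta-1\le q<U$.

\paragraph{High-Level Description.}
A common hash function proposes a color for every edge.
About $\Delta^2/q$ edges per node run into a conflict.
Only these edges need communication, and they are recolored from a separate palette.

\paragraph{Details of the Algorithm.}
First consider a subgraph whose degrees are at most a known bound $d$.
A CONGEST round on this subgraph can be simulated by sending every message in a random one of $\lceil d/\log n\rceil$ rounds.
By the Chernoff bound, no capacity is exceeded, w.h.p.
The CONGEST algorithm of~\cite{HN21} computes a $(2d-1)$-edge coloring in $\mathrm{poly}(\log\log n)=O(\log n)$ rounds, w.h.p.
Its simulation therefore takes time $O(d+\log n)$.
If $q<4\Delta$, we apply it to $G$ and are done.

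Otherwise, let $q'$ be the power of two in $(q/4,q/2]$, and let $t=\Theta(\log n)$.
The nodes agree on a $2t$-wise independent hash function that maps edges to $[q']$.
An edge is \emph{rejected} if some lexicographically smaller adjacent edge, its \emph{witness}, has the same hash value.
All other edges take their hash values as colors.
Let $\lambda=2\Delta^2/q'$.

\begin{lemma}\label{lem:rejected}
Every node is incident to at most $2\lambda+t$ rejected edges, w.h.p.
\end{lemma}
\begin{proof}
Fix $t$ distinct edges and choose a possible witness for each, in one of at most $(2\Delta)^t$ ways.
As every edge points to a smaller one, the $t$ required equalities form a forest on at most $2t$ hash values.
They all hold with probability $(q')^{-t}$.
Thus the number $Y$ of rejected edges at a node satisfies $\E[Y(Y-1)\cdots(Y-t+1)]\le\lambda^t$.
Markov's inequality gives $\Pr[Y\ge2\lambda+t]\le2^{-t}$, and a union bound completes the proof.
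\end{proof}

Set $d=\min\{\Delta,\lceil2\lambda\rceil+t\}$.
Every rejection is noticed by an endpoint, which informs the other endpoint in one simulated round.
The nodes then color the rejected edges as above, using the $q-q'\ge2\Delta$ remaining colors.
This proves the following theorem.

\begin{theorem}\label{thm:upper}
For $q\ge2\Delta-1$, a $q$-edge coloring can be computed in $\NCC(U)$ in time $O(\Delta^2/q+\log n)$, w.h.p.
\end{theorem}

\section{A Lower Bound for Edge Coloring}\label{sec:lower}

If the color of an edge were a fixed function of its endpoints, a random neighborhood would contain many conflicts.
The difficulty is that a node may choose each color as a function of its whole neighborhood, and so avoid all conflicts among its own edges.
We show that agreement with the other endpoints leaves little room for this.

The proof considers a random graph on a random set $S$ of identifiers, and has three steps.
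First, agreement implies that the colors of a node's edges into a set $A$ are almost determined by these edges and $S$.
Second, the dependence on $S$ can be removed, because the node knows $S$ only in part.
Third, a rule with this property produces conflicts.
The third step concerns a single node, and we begin with it.

Throughout the section, a \emph{random third} of a set contains each element independently with probability $1/3$.
It is independent of all other random variables.

\subsection{Coloring a Single Star}

\begin{lemma}\label{lem:star}
Let $x\in\{0,1\}^L$ have independent coordinates with $\Pr[x_v=1]=\rho$.
Let $c$ be a random vector with $c_v=\bot$ if $x_v=0$ and $c_v\in[q]$ otherwise.
Let $\delta$ be the probability that the entries of $c$ other than $\bot$ are distinct, and let $h=\E_A H(c_A\mid x_A)$ for a random third $A$ of $[L]$.
Then
\[
 \delta\rho^2(L-q)\le60h+18 .
\]
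\end{lemma}

\begin{proof}
Note that $c_A$ determines $x_A$.

\emph{Predictions.}
For $v\notin A$, let $f_A(v)\in[q]$ be a most likely value of $c_v$ given $c_A$ and $x_v=1$ (an arbitrary value if this condition has probability zero).
Thus $f_A$ is determined by $A$ and $c_A$.
Call $v$ an \emph{error} of $f_A$ if $x_v=1$ and $c_v\ne f_A(v)$.
By Lemma~\ref{lem:facts}(a), the expected number of errors is at most
\begin{equation}\label{eq:errors}
 \E_A\sum_{v\notin A}H(c_v\mid c_A,x_v)
 =2\E_A\sum_{v\in A}H(c_v\mid c_{A\setminus\{v\}},x_A)\le2h .
\end{equation}
The equality holds because $v$ is twice as likely to lie outside $A$ as inside, independently of $A\setminus\{v\}$.
The inequality follows from the chain rule, as conditioning does not increase entropy.

\emph{Avoiding sets is expensive.}
Fix $B\subseteq[L]$, and let $\mathcal P$ be a family of disjoint subsets of $[L]\setminus B$ that is determined by $c_B$.
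Let $Y(\mathcal P)$ count the members of $\mathcal P$ on which $x$ is identically $1$, and define
\[
 \mu(\mathcal P)=\sum_{P\in\mathcal P}\rho^{|P|},\qquad
 r(\mathcal P)=\max\{0,\ \mu(\mathcal P)/2-Y(\mathcal P)\}.
\]
If $x_{[L]\setminus B}$ is replaced by an independent copy, then for every fixed family we have $\E2^{-Y}=\prod_P(1-\rho^{|P|}/2)\le2^{-\mu/2}$, and hence $\E2^r\le2$.
Since $x_B$ and $x_{[L]\setminus B}$ are independent, $I(c_B;x_{[L]\setminus B})\le H(c_B\mid x_B)$.
Lemma~\ref{lem:facts}(b) now gives
\begin{equation}\label{eq:avoid}
 \E r(\mathcal P)\le H(c_B\mid x_B)+1 .
\end{equation}

\emph{Combining three predictions.}
Assign each element of $[L]$ uniformly and independently to one of $A_1,A_2,A_3$, and write $f_i=f_{A_i}$.
Let $e$ be the total number of errors of $f_1,f_2,f_3$, so that $\E e\le6h$ by~\eqref{eq:errors}.
For $\{i,j,k\}=\{1,2,3\}$, let $\mathcal D_i$ consist of the singletons $\{v\}\subseteq A_i$ with $f_j(v)\ne f_k(v)$.
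Let $\mathcal P_i$ be the lexicographically first largest family of disjoint pairs $\{v,w\}\subseteq[L]\setminus A_i$ with $f_i(v)=f_i(w)$.
We apply~\eqref{eq:avoid} with $B=A_j\cup A_k$ and with $B=A_i$.
Subadditivity of entropy and averaging over the partition yield
\[
 \E r(\mathcal D_i)\le2h+1,\qquad \E r(\mathcal P_i)\le h+1 .
\]

Every element of $[L]$ has two predictions, and they coincide for all but $\sum_i|\mathcal D_i|$ elements.
The elements for which they coincide can be grouped into pairs with equal predictions, with at most $q$ left over.
Each such pair avoids some $A_i$, and $f_i$ is constant on it.
Therefore
\[
 L-q\le\sum_i|\mathcal D_i|+2\sum_i|\mathcal P_i| .
\]

Suppose that the colors are distinct.
Every singleton counted by $Y(\mathcal D_i)$ is an error of $f_j$ or $f_k$, and every pair counted by $Y(\mathcal P_i)$ contains an error of $f_i$.
Thus $\sum_iY(\mathcal D_i)\le e$ and $\sum_iY(\mathcal P_i)\le e$.
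Using $\mu\le2Y+2r$, we obtain
\[
 \rho^2(L-q)\le\sum_i\mu(\mathcal D_i)+2\sum_i\mu(\mathcal P_i)
 \le6e+2\sum_ir(\mathcal D_i)+4\sum_ir(\mathcal P_i).
\]
The right-hand side is always nonnegative, and its expectation is at most $36h+6(2h+1)+12(h+1)=60h+18$.
\end{proof}

\subsection{Details of the Construction}\label{sec:distribution}

Let $4\le\Delta<n$, $\Delta\le q\le\Delta^2$ and $q<U$. Define
\[
 M=\min\{U,2q\},\qquad
 \sigma=\frac{\min\{M,n\}}{8M},\qquad
 p=\frac{\Delta}{2\min\{M,n\}},\qquad
 \rho=\sigma p=\frac{\Delta}{16M}.
\]
Note that $\sigma\le1/8$ and $p\le1/2$.
Each element of $[M]$ joins a set $S$ independently with probability $\sigma$.
Each pair in $S$ then becomes an edge independently with probability $p$.
We write $S_v$ for the indicator of $v\in S$, and $x_{uv}$ for the indicator of the edge $\{u,v\}$.
Further, $x_u=(x_{uv})_{v\in[M]\setminus\{u\}}$ and $x_{u,A}=(x_{uv})_{v\in A}$.
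A superscript $u$, as in $H^u$, denotes conditioning on the event $u\in S$.

The outcome is \emph{admissible} if $|S|\le n$ and all degrees are at most $\Delta$.
In this case we obtain an input by adding $n-|S|$ isolated nodes with the smallest identifiers of $[U]\setminus S$.

\begin{lemma}\label{lem:admissible}
For every $u\in[M]$, the outcome is admissible with probability at least $3/4$ given $u\in S$.
\end{lemma}
\begin{proof}
By Markov's inequality, $|S\setminus\{u\}|\ge n$ has probability at most $\sigma M/n\le1/8$.
A node of degree greater than $\Delta$ has at least $\Delta$ neighbors other than $u$.
For a fixed node, this has probability at most $\binom M\Delta\rho^\Delta\le(\mathrm e/16)^\Delta\le4^{-\Delta}$.
Finally, $M4^{-\Delta}\le2\Delta^24^{-\Delta}\le1/8$.
\end{proof}

\subsection{Analysis}

Let $c$ be any random assignment of colors from $[q]$ to the edges, which may depend on $S$ and $x$ and need not be proper.
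We write $c_{uv}=c_{vu}$ for the color of $\{u,v\}$, with $c_{uv}=\bot$ if $x_{uv}=0$, and define $c_u$ and $c_{u,A}$ as above.
Let
\[
 s_u=H^u(c_u\mid x_u),\qquad \delta_u=\Pr[c\text{ is proper}\mid u\in S],
\]
and let $\bar s$ and $\bar\delta$ be their averages over $u\in[M]$.
With $K=72\ln(1/\rho)$, our main task is to prove the following lemma.

\begin{lemma}\label{lem:main}
$\bar\delta\rho^2(M-1-q)\le240K\bar s+18$.
\end{lemma}

We first use the agreement between endpoints.
Let $\eta_u=\E_AH^u(c_{u,A}\mid x_{u,A},S)$, where $A$ is a random third of $[M]\setminus\{u\}$.

\begin{lemma}\label{lem:agreement}
$\sum_u\eta_u\le2\sum_us_u$.
\end{lemma}
\begin{proof}
Fix $A\subseteq[M]$.
Let $X=(x_v)_{v\in A}$ and $Z=(c_v)_{v\in A}$.
Let $Y$ consist of the variables $x_{uw}$ with $u,w\notin A$, one for each unordered pair, and let $Y_u$ consist of those that involve $u$.
Given $S$, the coordinates of $Y$ are independent of each other and of $X$.
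As $Z$ determines $X$,
\[
 I(Z;Y\mid S)\le H(Z\mid X,S)\le\sum_{v\in A}H(c_v\mid x_v,S)\le\sigma\sum_{v\in A}s_v .
\]
For $u\notin A$, the variable $Z$ determines $c_{u,A}$ and $x_{u,A}$, because $c_{uv}=c_{vu}$. Hence
\begin{align*}
 \sigma H^u(c_{u,A}\mid x_{u,A},S)
 &=H(c_{u,A}\mid x_{u,A},S)\\
 &=H(c_{u,A}\mid x_u,S)+I(c_{u,A};Y_u\mid x_{u,A},S)\\
 &\le\sigma s_u+I(Z;Y_u\mid S).
\end{align*}
Summing over $u\notin A$ and applying Lemma~\ref{lem:facts}(c) conditionally on $S$ gives
\[
 \sum_{u\notin A}H^u(c_{u,A}\mid x_{u,A},S)\le\sum_{u\notin A}s_u+2\sum_{v\in A}s_v .
\]
For a random third $A$ of $[M]$, the two sides have expectations $\frac23\sum_u\eta_u$ and $\frac43\sum_us_u$.
\end{proof}

The conditioning on $S$ cannot simply be dropped.
For example, the coloring that adds the ranks of the endpoints in $S$ has $\eta_u=0$.
We exclude such colorings by showing that a neighborhood and the set $S$ have almost no information that can be extracted from each of them separately.

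\begin{lemma}\label{lem:common}
Let $(X_i,Y_i)$, $i\in[\ell]$, be independent pairs that take the values $(0,0)$, $(0,1)$, $(1,1)$ with probabilities $\pi_1,\pi_2,\pi_3$, where $\pi_3=\rho>0$ is the smallest of the three.
Then every random variable $W$ with finite range satisfies
\[
 H(W)\le K\bigl(H(W\mid X)+H(W\mid Y)\bigr).
\]
\end{lemma}
\begin{proof}
We first consider a single pair $(X,Y)$.
For a function $f\ge0$ on its three values, let $\Ent f=\E[f\ln f]-\E f\,\ln\E f$.
If $\E f=1$, then Jensen's inequality gives $\Ent f\ge-2\ln\E\sqrt f\ge1-(\E\sqrt f)^2$.
By homogeneity, $\Ent f\ge\Var\sqrt f$ for every $f\ge0$ and every underlying distribution.

Conversely, let $\E f=1$, so that $f\le1/\rho$.
For $0\le z\le4$ we have $z\ln z-z+1\le(z-1)^2\le9(\sqrt z-1)^2$.
For $z>4$ we have $z\ln z-z+1\le4(\sqrt z-1)^2\ln z$.
As $\ln(1/\rho)\ge1$, it follows that
\[
 \Ent f\le9\ln(1/\rho)\,\E(\sqrt f-1)^2\le18\ln(1/\rho)\Var\sqrt f .
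\]

Let $\phi=\sqrt f$ take the values $\phi_1,\phi_2,\phi_3$, and put $d_1=\phi_1-\phi_2$ and $d_2=\phi_2-\phi_3$.
Then $\E\Var(\phi\mid X)\ge\pi_1\pi_2d_1^2$ and $\E\Var(\phi\mid Y)\ge\pi_3d_2^2/2$, whereas
\[
 \Var\phi=\pi_1\pi_2d_1^2+\pi_2\pi_3d_2^2+\pi_1\pi_3(d_1+d_2)^2\le3\pi_1\pi_2d_1^2+2\pi_3d_2^2 .
\]
So $\Var\phi\le4(\E\Var(\phi\mid X)+\E\Var(\phi\mid Y))$, and therefore
\[
 \Ent f\le K\bigl(\E\Ent(f\mid X)+\E\Ent(f\mid Y)\bigr).
\]
Take for $f$ the density of the pair given $W=w$, relative to its unconditional distribution, and average over $w$. This yields
\begin{equation}\label{eq:tensor}
 I(W;X,Y)\le K\bigl(I(W;Y\mid X)+I(W;X\mid Y)\bigr).
\end{equation}

For $\ell$ pairs, apply~\eqref{eq:tensor} to the $i$-th pair and $W_i=(W,X_{<i},Y_{<i})$.
The left-hand sides sum to $I(W;X,Y)$.
By independence of the pairs,
\[
 I(W_i;X_i\mid Y_i)=I(W;X_i\mid X_{<i},Y_{\le i})\le I(W;X_i\mid X_{<i},Y),
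\]
and the last terms sum to $I(W;X\mid Y)$.
The same holds with $X$ and $Y$ exchanged.
So~\eqref{eq:tensor} is true for the vectors $X$ and $Y$.
Adding $H(W\mid X,Y)$ to both sides and using $K\ge1$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Given $u\in S$, the pairs $(x_{uv},S_v)$ for $v\ne u$ satisfy the hypothesis of Lemma~\ref{lem:common}, with probabilities $1-\sigma$, $\sigma(1-p)$ and $\rho$.
Fix $A\subseteq[M]\setminus\{u\}$.
We condition on the pairs with $v\in A$ and apply the lemma to the others:
\[
 H^u(c_{u,A}\mid x_{u,A},S_A)\le K\bigl(s_u+H^u(c_{u,A}\mid x_{u,A},S)\bigr).
\]
The coordinates of $x_u$ outside $A$ are independent of $(x_{u,A},S_A)$, so
\[
 I^u(c_{u,A};S_A\mid x_{u,A})\le I^u(c_{u,A};S_A\mid x_u)\le s_u .
\]
Adding the two bounds shows that $h_u=\E_AH^u(c_{u,A}\mid x_{u,A})$ is at most $K(s_u+\eta_u)+s_u$.
By Lemma~\ref{lem:agreement}, the average of the $h_u$ is at most $(3K+1)\bar s\le4K\bar s$.
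Lemma~\ref{lem:star} with $L=M-1$ gives $\delta_u\rho^2(M-1-q)\le60h_u+18$, and we average over $u$.
\end{proof}

It remains to apply Lemma~\ref{lem:main} to the output of an algorithm.

\begin{theorem}\label{thm:lower}
Let $1\le\Delta<n$ and $\Delta\le q<U$.
Every $T$-round algorithm for $q$-edge coloring in $\NCC(U)$ satisfies
\[
 T+1=\Omega\!\left(\frac{\Delta^2}{\log(2q/\Delta)\,\log^2n}\Bigl(\frac1q-\frac1U\Bigr)\right).
\]
\end{theorem}
\begin{proof}
If $\Delta<4$ or $q>\Delta^2$, there is nothing to prove.
Otherwise, draw the graph of Section~\ref{sec:distribution}.
If it is admissible and the algorithm succeeds on it, let $c$ be the output.
In all other cases, give every edge the color $0$.
By Lemma~\ref{lem:admissible}, we can fix the randomness of the algorithm so that $\bar\delta\ge\frac34\cdot\frac23=\frac12$.

Given $x_u$, the vector $c_u$ can be described by the history of $u$ or by a symbol indicating failure.
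Hence $s_u\le s$, and Lemma~\ref{lem:main} yields $\rho^2(M-q)=O(Ks)$.
In both cases $M=U$ and $M=2q$, we have
\[
 \rho^2(M-q)=\frac{\Delta^2(M-q)}{256M^2}\ge\frac{\Delta^2}{1024}\Bigl(\frac1q-\frac1U\Bigr).
\]
Finally, $K=O(\log(2q/\Delta))$, and the theorem follows from~\eqref{eq:history}.
\end{proof}

Choosing $\Delta=n-1$ and $q=n$ gives our first separation, with the upper bound supplied by Theorem~\ref{thm:learn}.

\begin{corollary}\label{cor:separation}
An $n$-edge coloring of an arbitrary graph can be computed without communication in $\NCC(n)$.
In $\NCC(n+g)$, it requires time $\Omega(\min\{g,n\}/\log^2n)$, and time $O(\min\{g,n\}+\log n)$ suffices, w.h.p.
\end{corollary}

The gap also occurs for the standard palette of $2\Delta-1$ colors.
For $\Delta=\lceil(n+1)/2\rceil$, this problem takes no rounds if $U=n$, and $\Omega(n/\log^2n)$ rounds if $U\ge2n$.
For somewhat smaller degrees, it is hard even with known identifiers.

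\begin{corollary}\label{cor:original}
For $\Delta\le n/4$, computing a $(2\Delta-1)$-edge coloring in the original Node-Capacitated Clique requires time $\Omega(\Delta/\log^2n)$.
For $\Delta=\lfloor n/4\rfloor$, every Congested Clique algorithm for this problem with identifiers $[n]$ and polynomially many rounds sends $\Omega(n^2/\log n)$ messages in the worst case.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:lower} with $U=n$.
In the Congested Clique, every pair of nodes may exchange $O(\log n)$ bits per round.
Suppose that at most $B$ messages are sent in every execution, and define $c$ as in the proof of the theorem.
A received message is described by $O(\log n)$ bits, including its round and sender.
Here $\sigma=1/8$, so $\bar s=O((1+B/M)\log n)$.
Since $M=2q=\Theta(n)$ and $\rho=\Theta(1)$, Lemma~\ref{lem:main} gives $\bar s=\Omega(n)$.
\end{proof}

\section{A Separation Beyond Edge Coloring}\label{sec:decision}

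We now turn to a problem whose output is a single bit.
Suppose that two nodes hold ordered lists that together contain every element of $V$ once, and want the sign of the concatenated list.
Each of them can count the inversions inside its own list.
If $V$ is known, either of them can also count the inversions between the lists, as it knows which elements the other one holds.
We show that this last step is hard if $V$ is unknown.
The sign of one list depends on the identifiers, but the relative sign of two lists does not, and so we obtain a graph problem.

\subsection{The Split Parity Problem}\label{sec:split}

Let $G$ have distinct edge weights.
An edge $\{u,v\}$ is \emph{splitting} if $N(u)$ and $N(v)$ partition $V$ and $d(u)d(v)$ is even.
Its \emph{list} consists of the neighbors of $u$ in increasing order of the weights of their edges to $u$, followed by the neighbors of $v$ in the corresponding order.
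Exchanging the roles of $u$ and $v$ changes the list by $d(u)d(v)$ transpositions, which is an even permutation.
Call two splitting edges \emph{equivalent} if their lists differ by an even permutation.
There are at most two equivalence classes.
In the \emph{Split Parity Problem}, all nodes have to decide whether every class has even size.

\paragraph{Details of the Algorithm.}
Let $V=[n]$. Only nodes $u$ for which $d(u)(n-d(u))$ is even take part.
Such a node has \emph{type} $1$ if $0\in N(u)$, and type $2$ otherwise.
Its \emph{key} is the one of the sets $N(u)$ and $V\setminus N(u)$ that contains $0$.
Two nodes with complementary neighborhoods are adjacent, because $u\notin N(u)$.
So the splitting edges are exactly the pairs of participants with equal keys and different types.

Each participant $u$ counts the inversions, with respect to the identifiers, in its own weight-ordered list of neighbors.
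If it has type $1$, it adds the number of pairs $w\in N(u)$, $w'\in V\setminus N(u)$ with $w>w'$.
The parity of the result is its \emph{label}.
The class of a splitting edge is then given by the sum of the labels of its endpoints modulo $2$.

The nodes agree on a random residue $z$ modulo a sufficiently large prime of polynomial size, and represent each key $Q$ by the fingerprint $\sum_{w\in Q}z^w$.
Distinct keys have distinct fingerprints, w.h.p.
The participants with the same fingerprint form a group.
Its target is chosen by a $\Theta(\log n)$-wise independent hash function into $[2^{\lfloor\log n\rfloor}]$, so that every node is the target of $O(\log n)$ groups, w.h.p.
By Theorem~\ref{thm:aggregation}, each target can learn the number of members with each type and label.
From these four numbers it computes how many edges the group contributes to each class.
Two global sums complete the algorithm.

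\begin{theorem}\label{thm:splitupper}
Split Parity can be decided in $\NCC(n)$ in time $O(\log n)$, w.h.p.
\end{theorem}

\subsection{Details of the Construction}

Let $n$ be large, and let $m=\min\{\lfloor g/14\rfloor,\lfloor\sqrt n\rfloor\}$, which we may assume to be positive.
Choose $k\in\{\lfloor n/2\rfloor-m-1,\lfloor n/2\rfloor-m\}$ so that $k+m$ is even. Then $k\ge n/3$.
The graph consists of $2m$ \emph{items}, $2k$ \emph{judges} $u_i,v_i$ for $i\in[k]$, and at most three \emph{padding nodes}.

\paragraph{Identifiers.}
For each $j\in[m]$, independently choose a uniformly random two-element set $t_j\subseteq[16]$.
The two items of \emph{block} $j$ have the identifiers in $16j+t_j$.
The other nodes have the identifiers $16m,\dots,n+14m-1$ in a fixed order.
All identifiers lie in $[n+g]$, and $t=(t_j)_{j\in[m]}$ determines $V$.

\paragraph{Edges.}
The judges $u_i$ form a clique, and so do the judges $v_i$.
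The padding nodes are adjacent to all $v_i$.
Independently of $t$ and of each other, choose uniformly random vectors $x_0,\dots,x_{k-1}\in\{0,1\}^m$ and a uniformly random $y\in\{0,1\}^k$ with $|y|$ even.
The edge $\{u_i,v_i\}$ is present if $y_i=1$.
In each block $j$, one item is adjacent to $u_i$ and the other to $v_i$, where $u_i$ gets the larger one if and only if $x_{ij}=1$.
There are no other edges.
An edge $\{w,w'\}$ with $w>w'$ has weight $Uw+w'+1$.
Thus every node orders its neighbors by their identifiers.

Let $\alpha_i,\beta_i\in[16]^m$ list the positions, within their blocks, of the items adjacent to $u_i$ and to $v_i$.
They are functions of $t$ and $x_i$.
The local input of $u_i$ is determined by $(\alpha_i,y_i)$, and that of $v_i$ by $(\beta_i,y_i)$.
The local inputs of the items are determined by $(t,x)$, and those of the padding nodes are fixed.

\begin{lemma}\label{lem:answer}
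There are integers $\kappa_i$, independent of $(t,x,y)$, such that the answer is yes if and only if
\[
 \chi(x,y):=(-1)^{\sum_iy_i(\kappa_i+|x_i|)}=1 .
\]
\end{lemma}
\begin{proof}
If $y_i=1$, then $N(u_i)$ and $N(v_i)$ partition $V$, and $d(u_i)=k+m$ is even.
So $\{u_i,v_i\}$ is splitting.
No other edge is splitting.
Indeed, two judges of the same clique have a common neighbor.
For an edge between a judge and a non-judge, an item that is not adjacent to the judge is adjacent to neither endpoint.

The inversions in the list of $\{u_i,v_i\}$ are the pairs $(w,w')\in N(u_i)\times N(v_i)$ with $w>w'$.
The number of such pairs that involve a non-item is fixed.
Items from different blocks contribute $\binom m2$ pairs, and items from the same block contribute $|x_i|$.
Write the total as $\kappa_i+|x_i|$.
Then $\chi(x,y)=1$ says that an even number of lists are odd.
As $|y|$ is even, this holds if and only if both classes have even size.
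\end{proof}

\subsection{Analysis}\label{sec:splitanalysis}

We first study one pair of judges, and then pass to the whole network.
The following estimate is the bound of~\cite{CSW12} on the antisymmetric subspace, stated for real matrices.
We include a short version of its proof.
Here $\|\cdot\|$ denotes the operator norm.

\begin{lemma}[\cite{CSW12}]\label{lem:antisym}
Let $\psi$ be a real matrix of Frobenius norm $1$ with rows and columns indexed by $[16]^m$.
Suppose that, for every $j$, exchanging $\alpha_j$ and $\beta_j$ negates $\psi(\alpha,\beta)$.
Then $\|\psi\|^4\le(3/4)^m$.
\end{lemma}
\begin{proof}
Consider the real functions of four arguments from $[16]$, with the standard inner product.
Let $F_{ab}$ exchange arguments $a$ and $b$, and let $\Pi$ be the orthogonal projection onto $\Lambda=\{\phi: F_{12}\phi=-\phi\}$.
The operator $(1-F_{13}-F_{23})(1-F_{12})$ is the signed sum of all permutations of the first three arguments.
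It is six times an orthogonal projection, and hence positive semidefinite.
For a unit vector $\phi\in\Lambda$, the identity $F_{23}=F_{12}F_{13}F_{12}$ gives $\langle\phi,F_{23}\phi\rangle=\langle\phi,F_{13}\phi\rangle$.
It follows that $0\le2-4\langle\phi,F_{13}\phi\rangle$.
Thus $\langle\phi,F_{13}\phi\rangle\in[-1,\frac12]$, and $\|\Pi(F_{13}+\frac14)\Pi\|\le\frac34$.

Now $\omega(\alpha,\beta,\alpha',\beta')=\psi(\alpha,\beta)\psi(\alpha',\beta')$ is a unit vector in $\Lambda^{\otimes m}$.
For $J\subseteq[m]$, let $F^J$ exchange $\alpha_j$ and $\alpha'_j$ for all $j\in J$.
Let $\psi_J$ be $\psi$ rearranged as a matrix whose rows are indexed by $\alpha_J$ and whose columns are indexed by all remaining arguments.
Then $\langle\omega,F^J\omega\rangle=\tr((\psi_J\psi_J^{\mathsf T})^2)\ge0$. Therefore
\[
 \|\psi\|^4\le\langle\omega,F^{[m]}\omega\rangle
 \le\sum_{J}4^{|J|-m}\langle\omega,F^J\omega\rangle
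 =\bigl\langle\omega,(F_{13}+\tfrac14)^{\otimes m}\omega\bigr\rangle\le(3/4)^m. \qedhere
\]
\end{proof}

A \emph{rectangle} is a set $R=A\times B$ with $A,B\subseteq[16]^m$. For fixed $t$, define
\[
 \mu_t(R)=\Pr_{x_i}[(\alpha_i,\beta_i)\in R],\qquad
 \varepsilon_t(R)=\Bigl|\E_{x_i}\bigl[\mathbf 1_R(\alpha_i,\beta_i)(-1)^{|x_i|}\bigr]\Bigr| .
\]
These quantities do not depend on $i$.
A rectangle chosen for one particular $t$ can have $\varepsilon_t(R)=1/2$, but no rectangle works for many $t$.

\begin{lemma}\label{lem:discrepancy}
Every rectangle $R$ satisfies $\E_t\varepsilon_t(R)\le2^{-m/20}$.
\end{lemma}
\begin{proof}
The pairs $(t,x_i)$ correspond bijectively to the $240^m$ pairs $(\alpha,\beta)$ that differ in every coordinate.
Let $\zeta(t)\in\{-1,1\}$ be the sign of the expectation in the definition of $\varepsilon_t(R)$, chosen arbitrarily if it is zero.
Set $\psi(\alpha,\beta)=240^{-m/2}\zeta(t)(-1)^{|x_i|}$ on these pairs, and $\psi(\alpha,\beta)=0$ elsewhere.
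Exchanging $\alpha_j$ and $\beta_j$ preserves $t$ and flips $x_{ij}$, so Lemma~\ref{lem:antisym} applies. Hence
\[
 \E_t\varepsilon_t(R)=240^{-m/2}\,\mathbf 1_A^{\mathsf T}\psi\,\mathbf 1_B
 \le240^{-m/2}\,16^m\,(3/4)^{m/4}=(64/75)^{m/4}\le2^{-m/20}. \qedhere
\]
\end{proof}

The items together know $t$ and $x$, so they could compute every $|x_i|$.
However, they do not know $y$, and their histories are too short to hold one bit for each pair of judges.
The next lemma makes this precise.

\begin{lemma}\label{lem:network}
For sufficiently large $n$, every algorithm for Split Parity in $\NCC(n+g)$ has $s>m/100$.
\end{lemma}
\begin{proof}
Suppose that $s\le m/100$. By~\eqref{eq:history}, $m\ge100\log^2n$.
Let $o(t,x,y)\in\{-1,1\}$ be the output of the smallest item, where $1$ means yes.
Fix the randomness so that $\E[o\chi]\ge1/3$.
A local input is \emph{consistent} with a history of a node if the node, given that input and the recorded contacts and incoming messages, produces the recorded outgoing messages and output.

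\emph{Choosing the identifiers.}
Fix $i$, two bits $b,b'$, two histories $\tau,\tau'$ of $u_i$, and two histories $\nu,\nu'$ of $v_i$.
Let $A$ contain all $\alpha$ such that the input $(\alpha,b)$ of $u_i$ is consistent with $\tau$ and $(\alpha,b')$ is consistent with $\tau'$.
Define $B$ in the same way from $v_i$, $\nu$ and $\nu'$.
Let $\mathcal R_i$ be the family of all rectangles $A\times B$ obtained like this.
It has at most $2^{4s+2}$ members and does not depend on $t$.

Call $t$ \emph{good} if $\sum_{R\in\mathcal R_i}\varepsilon_t(R)\le1/2$ for all $i$.
By Lemma~\ref{lem:discrepancy} and Markov's inequality, $t$ fails to be good with probability at most $8k\,2^{4s-m/20}\le8k\,2^{-m/100}=o(1)$.
From now on, fix a good $t$. Define
\[
 \theta_i(x_i)=\max\bigl\{\varepsilon_t(R)/\mu_t(R)\ :\ R\in\mathcal R_i,\ (\alpha_i,\beta_i)\in R\bigr\}.
\]
Bounding the maximum by the sum shows that $\E\theta_i(x_i)\le1/2$.

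\emph{Separating the items.}
Let $\eta$ be one of the at most $2^{2ms}$ tuples of item histories that occur for this $t$.
In the \emph{$\eta$-run}, the items are replaced by dummies that send the messages recorded in $\eta$, while the other nodes follow the algorithm.
Let $\Psi_\eta(x,y)$ indicate that every dummy receives exactly the messages recorded in $\eta$.
Let $\Phi_\eta(x)$ indicate that the input of every item is consistent with its history in $\eta$.
By induction over the rounds, the items have histories $\eta$ in the real execution if and only if $\Phi_\eta(x)\Psi_\eta(x,y)=1$.
Since $\eta$ determines $o$,
\begin{equation}\label{eq:sum}
 \E_{x,y}[o\chi]\le\sum_\eta\bigl|\E_{x,y}[\Phi_\eta\Psi_\eta\chi]\bigr| .
\end{equation}
As $\Phi_\eta$ does not depend on $y$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
 \bigl(\E_{x,y}[\Phi_\eta\Psi_\eta\chi]\bigr)^2
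 \le\E_{y,y'}\E_x\bigl[\Psi_\eta(x,y)\Psi_\eta(x,y')\chi(x,y)\chi(x,y')\bigr],
\end{equation}
where $y'$ is an independent copy of $y$.

\emph{Separating the pairs of judges.}
Fix $\eta$, $y$ and $y'$, and let $J=\{i:y_i\ne y_i'\}$.
Partition the values of $x$ into \emph{cells} according to the histories of all non-items in the two $\eta$-runs on $(x,y)$ and $(x,y')$.
These histories and $\eta$ determine what the dummies receive.
So $\Psi_\eta(x,y)\Psi_\eta(x,y')$ is constant on each cell.

By another induction over the rounds, $x$ belongs to a given nonempty cell if and only if the inputs of every judge are consistent with its two histories.
Hence each cell has the form
\[
 C=\{x:(\alpha_i,\beta_i)\in R_i\text{ for all }i\}\qquad\text{with }R_i\in\mathcal R_i .
\]
The $x_i$ are independent, and $\chi(x,y)\chi(x,y')$ equals $\prod_{i\in J}(-1)^{|x_i|}$ up to a fixed sign. Therefore
\[
 \bigl|\E_x[\mathbf 1_C\,\chi(x,y)\chi(x,y')]\bigr|
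 =\Pr[C]\prod_{i\in J}\frac{\varepsilon_t(R_i)}{\mu_t(R_i)}
 \le\E_x\Bigl[\mathbf 1_C\prod_{i\in J}\theta_i(x_i)\Bigr].
\]
Summing over the cells, the inner expectation in~\eqref{eq:cs} is at most $\prod_{i\in J}\E\theta_i(x_i)\le2^{-|J|}$.

For random $y$ and $y'$, the set $J$ is a uniformly random subset of $[k]$ of even size.
Thus~\eqref{eq:cs} is at most $2(3/4)^k$.
Since $2ms\le m^2/50\le n/50$ and $k\ge n/3$, inequality~\eqref{eq:sum} yields
\[
 \E_{x,y}[o\chi]\le2^{2ms}\sqrt2\,(3/4)^{k/2}\le\sqrt2\cdot2^{n/50-n/15}
\]
for every good $t$.
So $\E[o\chi]$ tends to zero, which contradicts $\E[o\chi]\ge1/3$.
\end{proof}

Combining Lemma~\ref{lem:network} with~\eqref{eq:history} gives our second separation.

\begin{theorem}\label{thm:splitlower}
Deciding Split Parity on edge-weighted graphs in $\NCC(n+g)$ requires time $\Omega(\min\{g,\sqrt n\}/\log^2n)$.
\end{theorem}

By Theorems~\ref{thm:learn} and~\ref{thm:splitupper}, time $O(g+\log n)$ suffices, w.h.p.
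In particular, enlarging the identifier space from $n$ to $n+\lceil\sqrt n\,\rceil$ raises the complexity of the problem from $O(\log n)$ to $\widetilde\Theta(\sqrt n)$.

\section{Conclusion}

The algorithms of~\cite{AGG19} do not need common knowledge of the identifiers, but this property does not extend to the model as a whole.
Up to polylogarithmic factors, the best general way to remove the assumption is to let every node learn all identifiers.
Even for decision problems on weighted graphs, removing it can cost polynomial time.

Our results leave three questions open.
First, we do not know whether a decision problem can have a gap substantially larger than $\sqrt n$.
Second, Split Parity uses weights to order the neighbors of a node, and we have no such separation for a property of unweighted graphs.
Third, Lemma~\ref{lem:agreement} relies on both endpoints knowing each color.
The trade-off may be different if one endpoint suffices, as it does for the minimum spanning tree algorithm of~\cite{AGG19}.

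\appendix

\section{Communication Primitives}\label{app:primitives}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Let each node have $\lceil c\log n\rceil$ contacts for a sufficiently large constant $c$.
Every node introduces itself to its contacts.
By the Chernoff bound, the resulting undirected graph has degree $O(\log n)$, w.h.p.

Consider sets $A\subseteq B\subseteq V$ with $1\le|A|=i\le n/2$ and $|B|=\lfloor3i/2\rfloor$.
All contacts of $A$ lie in $B$ with probability at most $(3/4)^{ci\log n}$, and there are at most $n^{2i}$ such pairs.
So w.h.p.\ this happens for no pair.
Then every ball grows by a factor of at least $3/2$ per step until it contains more than half of the nodes, and the diameter is $O(\log n)$.

For $O(\log n)$ rounds, every node sends the smallest identifier it has heard of in this process, initially its own, to its neighbors in this graph.
Each node other than the minimum then chooses as its parent a neighbor from which it first received the minimum, and informs that neighbor.
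This gives a breadth-first search tree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
If $g\ge n$, the nodes pipeline all identifiers to the root of the tree and back in time $O(n)$.
Otherwise we use set reconciliation~\cite{MTZ03}.
Let $P$ be the smallest prime greater than $U$.
By pipelining, the nodes compute and broadcast the sums $\sum_{v\in V}v^j\bmod P$ for $j=1,\dots,g$ in time $O(g+\log n)$.
Each node subtracts them from the corresponding sums over $[U]$, and obtains the first $g$ power sums of the $g$ unused identifiers.
Since $P>g$, Newton's identities determine the monic polynomial with these roots, and hence $V$.
To run an $\NCC(n)$ algorithm, every node now replaces each identifier by its rank in $V$.
\end{proof}

\end{document}
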